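# how far can short reasoning traces generalize? two sharp thresholds for de bruijn dags

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the valid next tokens depend only on the last $c$ tokens, reasoning traces are paths in an acyclic subgraph of the De Bruijn graph. Transitions seen in short traces can then be assembled into longer traces. We ask how long an assembled trace can be if every training trace has at most $L$ steps. For a vocabulary of size $V\to\infty$ and a bounded number of start and answer nodes, we prove that the answer is $\Theta(V^r)$, where

$$r=\max_{k\ge0}\left\lfloor \frac{k\,\big(c-(k+1)(2c-L)\big)}{2k+1}\right\rfloor\quad\text{for } c<L\le 2c,\qquad r=c\quad\text{for } L\ge 2c+1 .$$

There are two thresholds. Up to $L=3c/2+1$, the assembled length is bounded independently of the vocabulary. Between $L=2c$ and $L=2c+1$, a single extra step more than doubles the exponent. Both thresholds persist for every fixed vocabulary as $c\to\infty$. Between them, the exponential growth rate is piecewise linear in $L/c$, with a corner at $2-1/(2k^2)$ for each integer $k\ge1$. The proof solves a sliding-window variant of Motzkin's problem on sets with missing differences.

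## 1 introduction

A model that has learned the individual steps of a task should be able to chain them into solutions longer than any it has seen. Nadgir, Balasubramanian and Chaudhari (2026) give this idea a combinatorial form. They represent a task by a *De Bruijn DAG*, an acyclic subgraph of the De Bruijn graph $B(V,c)$ whose start-to-answer paths are the reasoning traces. They compare the length $L_{\max}$ of the longest trace with the least length $L_{\rm cover}$ at which traces cover every edge. Their Theorem 2 exhibits a DAG with $L_{\rm cover}\le 2c+1$ and $L_{\max}\ge cV-O(c)$.

That theorem concerns one graph and one training length. It does not say whether $2c+1$ is special, or what can be learned from shorter traces. This paper asks:

> *Given a training length $L$, what is the longest trace that can be assembled from traces of length at most $L$, over all De Bruijn DAGs?*

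The main observation is that a short trace has little room between its start and its answer. If $L\le 2c$, then every transition it contains overlaps one of the two. Consequently, in any assembled trace, new information cannot appear at two positions whose distance lies in a certain interval. This forces the context to become nearly empty of new information at regular intervals. An acyclic path never repeats a context, so the number of nearly empty contexts limits its length. We show that this is the only obstruction.

**1. Length generalization switches on at $3c/2$.** If $L\le 3c/2+1$, the longest assembled trace is polynomial in $c$ and in the number of start and answer nodes, whatever the vocabulary. For every larger $L$ it can grow with $V$.

**2. Between $3c/2$ and $2c$, the optimal exponent has a closed form.** The optimal traces alternate blocks of content with runs of a filler token. The best number of blocks per context increases as $L$ approaches $2c$.

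**3. The exponent jumps at exactly $2c+1$.** Training length $2c$ reaches $\Theta(V^{\lceil c/2\rceil-1})$. Training length $2c+1$ reaches $(1-o(1))V^c$, so one assembled trace can visit almost every context.

## 2 the reach of short traces is governed by one explicit exponent

Throughout, the vocabulary is $\{0,\dots,V-1\}$, with $V\ge2$ and $c\ge3$. A *factor* of a word is a contiguous subword, and $0^j$ is a run of $j$ zeros. The nodes of $B(V,c)$ are the words of length $c$. Each word of length $c+1$ is an edge from its prefix to its suffix.

A *De Bruijn DAG* is an acyclic subgraph with $S$ start nodes and $N$ other nodes called answer nodes. Start nodes have no incoming edges, answer nodes have no outgoing edges, and every edge lies on a start-to-answer path. Such a path is a *trace*, and its length is its number of edges. We identify a trace of length $d$ with the word of $d+c$ tokens that it spells.

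Nadgir et al. work mainly with the DAGs $D_\pi$. Here $\pi$ orders all nodes, the first $S$ are start nodes, the last $N$ are answer nodes, and every increasing trace is kept. Our upper bounds hold for all De Bruijn DAGs, and the lower bounds in Theorems 1 and 2 are attained by graphs $D_\pi$.

For $K\ge2$ and $L>c$, define

$$\Lambda_K(V,c,L)=\max\{L_{\max}(D):\ L_{\rm cover}(D)\le L,\ S+N\le K\}.$$

This quantity also applies to tasks that short traces do not cover. Given any De Bruijn DAG $D$, let $D'$ be the union of its traces of length at most $L$. The two DAGs have the same short traces, and every DAG with those traces contains $D'$. Thus the traces of $D'$ are exactly those whose validity follows from the training data. Their length is at most $\Lambda_K(V,c,L)$.

For $c<L\le2c$, put

$$g=2c-L,\qquad r(c,L)=\max_{k\ge0}\left\lfloor\frac{k\,(c-(k+1)g)}{2k+1}\right\rfloor, \tag{1}$$

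where $k$ ranges over integers. For $L\ge2c+1$, put $r(c,L)=c$. The results below are proved in Appendix A.

**Theorem 1.** *Fix $c$, $L>c$ and $K\ge 2$. As $V\to\infty$,*

$$\Lambda_K(V,c,L)=\Theta\big(V^{r(c,L)}\big).$$

This is an immediate consequence of bounds that hold for all values of the parameters.

**Theorem 2.** *Let $c<L\le2c$, $r=r(c,L)$ and $\ell=\lfloor g/2\rfloor+1$. Then*

$$\max\big\{(V-2)^r,\ V^{\,r-5c/(g+1)}\big\}\ \le\ \Lambda_K(V,c,L)\ \le\ 4c^2\,(e^2K\ell^2)^{6c/\ell}\;V^r. \tag{2}$$

*If $L\ge2c+1$, then*

$$\max\big\{(V-2)^c,\ V^c/(2^{19}c^8)\big\}\ \le\ \Lambda_K(V,c,L)\ <\ V^c. \tag{3}$$

*Each lower bound is achieved by a graph $D_\pi$ with $S=N=1$.*

| $L$ | 21–31 | 32 | 33 | 34 | 35 | 36 | 37 | 38 | 39 | 40 | $\ge41$ |
|---|---|---|---|---|---|---|---|---|---|---|---|
| $r(20,L)$ | 0 | 1 | 2 | 2 | 3 | 4 | 4 | 5 | 6 | 9 | 20 |

*Table 1: The exponent for a context of 20 tokens.*

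Formula (1) can be understood as follows. Call a token fresh if it is not part of a long fragment of a start or answer node. A training trace has room for only $c-g$ tokens between its endpoints. As a result, two fresh tokens in an assembled trace are never at a distance in $[c-g,c]$.

Suppose fresh tokens come in evenly spaced blocks of length $b$, and that $k+1$ consecutive blocks span exactly $c-g$ positions. The next block must start more than $c$ positions after the last token of the first. The gaps must therefore have length at least $b+g$, which gives $(2k+1)b\le c-(k+1)g$. The emptiest context contains $kb$ fresh tokens, so a context must repeat after about $V^{kb}$ blocks. The proof shows that irregular patterns do no better, and that the best pattern can be realized without creating a cycle.

The smallest example has $c=3$ and $L=6$. The training traces $000\;y\,0\,(y{+}1)\;001$, for $2\le y\le V-2$, each show one step of counting. They assemble into the trace $000\;2\,0\,3\,0\cdots0\,(V{-}1)\;001$, of length $2V-2$.

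## 3 length generalization switches on at $3c/2$ and jumps at $2c+1$

The next corollary locates the two thresholds exactly. The one after it shows that they do not depend on having a large vocabulary.

**Corollary 3.** *If $c<L\le3c/2+1$, then $\Lambda_K(V,c,L)\le(Kc)^{O(1)}$ uniformly in $V$. If $L>3c/2+1$, then $\Lambda_K(V,c,L)\ge V-2$. For fixed $c$ and $K$, as $V\to\infty$,*

$$\Lambda_K(V,c,2c)=\Theta\big(V^{\lceil c/2\rceil-1}\big),\qquad \Lambda_K(V,c,2c+1)=(1-o(1))V^c .$$

**Corollary 4.** *Fix $V\ge2$. Let $c\to\infty$ with $\log K=o(c)$ and $L/c\to\lambda\in(1,\infty)\setminus\{2\}$. Then $\Lambda_K(V,c,L)=V^{\rho(\lambda)c+o(c)}$, where*

$$\rho(\lambda)=\begin{cases}0, & \lambda\le 3/2,\\[4pt] \dfrac{k\,\big(1-(k+1)(2-\lambda)\big)}{2k+1}, & 2-\dfrac1{2k^2}\le\lambda\le2-\dfrac1{2(k+1)^2},\quad k=1,2,\dots,\\[10pt] 1, & \lambda>2 .\end{cases}$$

*If instead $K$ is fixed, $g\to\infty$ and $g=o(c)$, then $\Lambda_K(V,c,2c-g)=V^{c/2+o(c)}$.*

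At its corners, $\rho$ takes the values $0,\frac14,\frac13,\frac38,\dots$. It tends to $\frac12$ as $\lambda$ increases to $2$, and then jumps to $1$.

Our constructions for $L\le 2c$ use a filler token that occurs in both the start and the answer. Some shared token is necessary.

**Proposition 5.** *Suppose $S+N\le K$ and no token occurs in both a start node and an answer node. If $L_{\rm cover}\le2c$, then $L_{\max}<c^2+(Kc)^c$, regardless of $V$.*

The digit-sum ordering used by Nadgir et al. has small tokens in its start nodes and large tokens in its answer nodes. For those endpoints and large $V$, their bound $2c+1$ therefore cannot be lowered even by one, unless $L_{\max}$ stops growing with $V$.

**Remark (Which context length makes the best use of a given training length?).** Fix $L\ge7$. The exponent $r(c,L)$ is largest at $c=\lfloor(L-1)/2\rfloor$, where it equals $c$. Every longer context has exponent below $L/3$, and the exponent is zero once $c\ge2(L-1)/3$. The best context is thus just under half the training length, and overshooting costs much more than undershooting.

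## 4 related work and discussion

**De Bruijn DAGs.** The model, the graphs $D_\pi$, and the quantities $L_{\rm cover}$ and $L_{\max}$ are due to Nadgir et al. (2026). Their Theorem 2 is the only earlier bound on $\Lambda$ that we know of. It is linear in $V$ at $L=2c+1$, where the true value is $(1-o(1))V^c$. Our construction at that length reuses their idea of reaching an edge from one constant word in $c$ steps and leaving it for another in $c$ steps. The upper bound and the constructions for $L\le2c$ have no counterpart there.

**Bounds on training length.** Chen, Ma and Li (2025) ask what training length suffices to identify every member of a hypothesis class, and show that $2n-2$ suffices for $n$-state automata. Izzo, Nichani and Lee (2025), Yang et al. (2026), and Henry, Rizvi-Martel and Hahn (2026) study this question for transformers. Those results give training lengths that guarantee generalization. We fix the training length and determine the most that it can imply, even on the most favorable task.

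**Local languages.** Languages specified by allowed prefixes, factors and suffixes are the strictly locally testable languages of McNaughton and Papert (1971). Keeping the observed transitions is the inference algorithm of García and Vidal (1990). In those terms, $\Lambda$ measures the longest word that the algorithm can infer from short examples when the inferred language is finite.

**Missing differences.** Motzkin's problem asks for the largest density of a set of integers that avoids prescribed differences (Cantor and Gordon, 1973). Lemma 6 instead bounds the number of elements in the *emptiest* window. This objective favors several short blocks over one long block. Its proof counts oscillations within one window, an idea related to the discrete Lyapunov function of Mallet-Paret (1988) for delay equations.

**Limitations.** The results describe what the training transitions imply, and make no claim about what gradient descent finds. The leading constant in Theorem 1 is determined only for $L\ge2c+1$. For fixed $V$ and $c\to\infty$, the growth rate remains open when $2c-L$ is a nonnegative constant. It also remains open for $L\le2c$ when the number of start and answer nodes is exponential in $c$.

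## A proofs

All intervals are intervals of integers. We use two published facts.

- **De Bruijn words** (Martin, 1934). Over any alphabet of size $W\ge1$ and for any $j\ge1$, there is a word of length $W^j+j-1$ whose factors of length $j$ are distinct. We call $j$ its order.
- **The local lemma** (Alon and Spencer, 2016, Lemma 5.1.1, with weights equal to twice the probabilities). Consider finitely many events determined by independent variables. Suppose that, for each event, the events sharing a variable with it, itself included, have total probability at most $1/4$. Then with positive probability none occurs.

### A.1 every long trace passes through nearly empty contexts

In this subsection $c<L\le2c$, so that $0\le g<c$. Write $r=r(c,L)$.

**Lemma 6.** *Suppose no two elements of $A\subseteq\mathbb Z$ have difference in $[c-g,c]$. Let $f(t)=|A\cap(t-c,t]|$. Among any $c^2+c$ consecutive integers there is a $t$ with $f(t)\le r$.*

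*Proof.* Call $t$ a *rise* if $t\in A$, a *fall* if $t-c\in A$, and *flat* otherwise. By hypothesis, a rise at $t$ excludes a fall at each of $t,t+1,\dots,t+g$. The increment $f(t)-f(t-1)$ is $1$, $-1$ or $0$ in the three cases.

Suppose $f\ge m:=r+1$ throughout $[t_0,t_0+c^2+c)$. We first find $T$ such that $[T-c,T]$ lies in this interval and

$$T+1\text{ is a fall},\qquad f(T)=\max_{[T-c,T]}f. \tag{4}$$

Since $f(t_0+c^2)\ge1$, some $T\in[t_0+c^2,t_0+c^2+c)$ is followed by a fall. If the second condition in (4) fails, replace $T$ by the last maximizer of $f$ on $[T-c,T]$. The new $T$ is again followed by a fall, and $f(T)$ has strictly increased. Since $1\le f\le c$, there are at most $c-1$ replacements. Each moves $T$ left by at most $c$, so the final $T$ satisfies $T-c\ge t_0$.

Let $M=f(T)$. The interval $(T-c,T]$ contains $M$ rises and $f(T-c)\ge m$ falls. Divide its rises into maximal groups not separated by a fall, and let there be $k+1$ groups. Just before a group, $f$ is at least $m$, and at its end $f$ is at most $M$. Each group therefore has at most $M-m$ rises, so $M\le(k+1)(M-m)$. Hence $k\ge1$ and $M\ge(k+1)m/k$.

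After the last rise of a group, the next position that is not flat is a fall. By (4), this fall occurs no later than $T+1$. It is more than $g$ positions after the rise. Thus each group is followed by its own $g$ flat positions inside $(T-c,T]$. Counting rises, falls and flat positions gives

$$c\ \ge\ M+m+(k+1)g\ \ge\ \frac{2k+1}{k}\,m+(k+1)g .$$

Since $m$ is an integer, (1) gives $m\le r$, a contradiction. ∎

Now let $D$ have $L_{\rm cover}\le L$ and $S+N\le K$.

**Lemma 7.** *For every edge of $D$ there are $i,j\in[0,c]$ with $i+j\ge g+1$ such that its first $i$ tokens are a suffix of a start node and its last $j$ tokens are a prefix of an answer node.*

*Proof.* The edge occupies positions $[p,p+c]$ of a trace of length $d\le L$, where $1\le p\le d$. The start node occupies $[1,c]$ and the answer node occupies $[d+1,d+c]$. Take $i=\max(0,c+1-p)$ and $j=\max(0,p+c-d)$. Then $i+j\ge2c+1-d\ge g+1$. ∎

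Fix any trace of $D$, and recall that $\ell=\lfloor g/2\rfloor+1$. A *piece* is an interval of at least $\ell$ positions on which the trace spells a suffix of some start node or a prefix of some answer node. A position is *fresh* if it lies in no piece.

**Lemma 8.** *No two fresh positions have difference in $[c-g,c]$.*

*Proof.* Let $t$ be fresh. The first $c$ positions form a piece, and so do the last $c$. Hence, for each $0\le u<\ell$, the interval $[t-u,t-u+c]$ lies in the trace and spells an edge. Apply Lemma 7 to this edge.

We have $i\le\ell-1$, since otherwise a piece would contain $t$. Hence $j\ge g+2-\ell\ge\ell$, and the last $j$ positions of the edge form a piece. So no position in $[t+c-u-(g+1-\ell),\ t+c-u]$ is fresh. The union of these intervals over $u$ is $[t+c-g,t+c]$. ∎

**Proof of the upper bounds in Theorem 2.** The nodes of a trace are distinct, which gives the upper bound in (3).

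For (2), call a node of the trace *light* if at most $r$ of its positions are fresh. By Lemmas 6 and 8, any $c^2+c$ consecutive nodes include a light one. We count the words that a light node can spell.

Choose an inclusion-minimal family of pieces covering the node's non-fresh positions. Each piece has length at most $c$ and meets the node, so all lie in a fixed interval of length $3c$ around it. By minimality, their left endpoints are distinct and no position lies in three of them. Their total length is thus at most $6c$, and their number $h$ is at most $6c/\ell$.

Relative to the node, there are at most $\binom{3c}{h}$ choices for the left endpoints and $\binom{6c}{h}$ for the lengths. There are at most $K^h$ choices for the start or answer nodes that the pieces come from. These data determine which positions of the node are fresh, and the tokens at all its other positions. The number of light nodes is therefore at most

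$$V^rK^{6c/\ell}\Bigg(\sum_{h\le6c/\ell}\binom{6c}{h}\Bigg)^{2}\ \le\ V^r(e^2K\ell^2)^{6c/\ell}=:Q,$$

where we used $\sum_{h\le n/\ell}\binom nh\le(e\ell)^{n/\ell}$. The trace has fewer than $(c^2+c)(Q+1)\le4c^2Q$ nodes. ∎

### A.2 it suffices to order the nodes that are used

**Lemma 9.** *Let $U$ be a linearly ordered set of nodes with first element $0^c$ and last element $\omega\in\{1^c,\ 10^{c-1},\ 0^{c-1}1\}$. There is an ordering $\pi$ such that the traces of $D_\pi$, with $S=N=1$, are exactly the increasing paths from $0^c$ to $\omega$ inside $U$.*

*Proof.* Let $Y$ consist of the out-neighbors of $0^c$ outside $U$, and let $X$ consist of the remaining nodes outside $U$. List $0^c$, then $X$, then the interior of $U$ in its given order, then $Y$, then $\omega$.

An increasing path from $0^c$ cannot enter $X$. A node of $Y$ has the form $0^{c-1}y$ with $y\ne0$. Its out-neighbors begin with $0^{c-2}y$, so none lies in $Y\cup\{\omega\}$, because $c\ge3$. Hence no trace meets $Y$ either. ∎

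Taking $U=\{0^{c-j}1^j:0\le j\le c\}$, ordered by $j$, gives a single trace of length $c$. When proving a lower bound, we may therefore assume that the claimed bound exceeds $c$.

### A.3 blocks separated by filler attain the exponent

We prove the lower bounds in (2). By the last observation, we may assume $r\ge1$.

**Placing the blocks.** Let $k\ge1$ be the least maximizer in (1), and put

$$n=2k+1,\qquad R=c-(k+1)g .$$

Since $r\le kR/n<R/2$, we have $R\ge2r+1$. If $k>r$, then the term with index $r$ in (1) would be at least $\lfloor rR/(2r+1)\rfloor\ge r$, contradicting the minimality of $k$. So $k\le r$ and $R\ge n$. Define

$$q=\lfloor R/n\rfloor\ge1,\qquad b_i=\lfloor(i+1)R/n\rfloor-\lfloor iR/n\rfloor\in\{q,q+1\}\quad(i\in\mathbb Z).$$

Any $n$ consecutive $b_i$ sum to $R$, and any $k$ consecutive $b_i$ sum to at least $\lfloor kR/n\rfloor=r$.

Place *blocks* $[\alpha_i,\beta_i)$ on $\mathbb Z$ with lengths $\beta_i-\alpha_i=b_i$ and gaps $\alpha_{i+1}-\beta_i=b_{i-k}+g$. Summing lengths and gaps gives

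$$\beta_{i+k}-\alpha_i=R+kg=c-g,\qquad \alpha_{i+k+1}-\beta_i=R+(k+1)g=c. \tag{5}$$

Thus an interval of $c+1$ positions meets at most $k+1$ blocks. Also, no two positions in blocks differ by exactly $c$.

**Filling the blocks.** We write tokens in blocks $1,\dots,p$, for some $p\ge k+1$, and zeros everywhere else. Call the resulting two-sided sequence $x$. For $1\le i\le p-k$, let $x^{(i)}$ agree with $x$ on blocks $i,\dots,i+k$ and be zero elsewhere. For $1\le i\le p-k+1$, the $i$th *key* is the word $x[\alpha_i,\beta_{i+k-1})$. We require two properties.

- **(a)** Each filled block begins and ends with a nonzero token.
- **(b)** In any $x^{(j)}$, the $i$th key can occur only at position $\alpha_i$.

*First filling, for the bound $(V-2)^r$.* Take a De Bruijn word of order $r$ over $\{2,\dots,V-1\}$. Write it into consecutive blocks, filling as many complete blocks as possible. Since we assume $(V-2)^r>c$, (5) gives $p\ge k+1$. At most $q$ tokens are left over. Property (a) is clear. Property (b) holds because a key begins with a nonzero token and contains at least $r$ consecutive tokens of the De Bruijn word.

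*Second filling, for the bound $V^{r-5c/(g+1)}$.* Here we may assume $r>5c/(g+1)$. Since $r<c/2$, this gives $g\ge10$. We also have $k\le c/(g+1)$ because $R\ge n$, and $k(q+1)\ge r$. Hence $q\ge5$.

A *codeword* is a word of length $q$ with token $0$ in place $2$, and with token $1$ in place $q$ and in every place congruent to $1$ modulo $g+1$. The number $W$ of codewords is at least $V^{q-3-q/(g+1)}$. Since $r-k\le kq\le c$,

$$W^k\ge V^{\,r-4k-c/(g+1)}\ge V^{\,r-5c/(g+1)}>1 .$$

Take a De Bruijn word of order $k$ over the codewords, and write one codeword in each of $p=W^k+k-1$ blocks. In a block of length $q+1$, append a $1$. Property (a) holds by construction.

For (b), note that gaps have more than $g$ zeros, whereas runs of zeros inside blocks have at most $g$. So in any occurrence of a key, its $k$ blocks lie inside $k$ consecutive blocks of $x^{(j)}$. Each lies at offset $0$ or $1$. Offset $1$ is impossible because every block begins with the tokens $1,0$. Thus $k$ consecutive codewords agree, which determines the position.

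**Ordering the overlaps.** An *overlap* is a factor of length $c-1$ of some $x^{(i)}$ that is not all zero. The next lemma applies to both fillings.

**Lemma 10.** *The overlaps can be linearly ordered so that they strictly increase from left to right along every $x^{(i)}$. Moreover, for each overlap, either all its occurrences in these sequences are preceded by $0$, or all are followed by $0$.*

*Proof.* Consider an occurrence at $[t,t+c-1)$ in $x^{(i)}$. Call it *early* if $t+c\le\beta_{i+k-1}$, *late* if $t>\alpha_{i+1}$, and *middle* otherwise. We show that the type depends only on the word.

A middle occurrence contains key $i$ if $t\le\alpha_i$. If $t>\alpha_i$, it contains key $i+1$ by (5). Conversely, by (a) and (b), these are the only keys in $x^{(i)}$, and an occurrence containing one of them is middle. So an occurrence is middle exactly when its word contains a key. In that case the word determines $t$, by (b).

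By (5), the number of leading zeros of an early occurrence is

$$\alpha_i-t\ \ge\ \alpha_i+c-\beta_{i+k-1}\ =\ b_{i-1}+b_{i+k}+2g\ \ge\ 2q+2g. \tag{6}$$

A late occurrence has $t+c-1-\beta_{i+k}>0$ trailing zeros. Its leading zeros lie within one block or one gap, so they number at most $\max_j b_j+g\le q+1+g$.

Suppose one word has both an early and a late occurrence. Then $q=1$, $g=0$, $\max_jb_j=2$, and equality holds throughout (6). So $b_{i-1}=b_{i+k}=1$, and the early occurrence ends at position $\beta_{i+k-1}-2$. The word ends in $0$, so (a) forces $b_{i+k-1}=1$. Among $n$ consecutive block lengths, three therefore equal $1$ and at least one equals $2$. Since $R=c$, this gives

$$n<c\le2n-3 .$$

But for $g=0$, the $k$th term of (1) is $\lfloor c/2-c/(2n)\rfloor$. Its least maximizer has $n=c$ when $c$ is odd, and $n\le c/2+1$ when $c$ is even. Both contradict the display. So the type depends only on the word.

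List the early words by decreasing number of leading zeros, then the middle words by increasing $t$, then the late words by increasing number of trailing zeros. Break ties arbitrarily. This order increases strictly along every $x^{(i)}$.

An early occurrence is preceded by $0$, and a late occurrence is followed by $0$. For a middle word, the positions $t-1$ and $t+c-1$ differ by $c$. One of them lies outside every block, and so carries $0$ in every $x^{(i)}$. ∎

**Proof of the lower bounds in (2).** For $1\le i\le p-k$, let $T_i$ be the walk spelled by

$$0^c\ \ x[\alpha_i,\beta_{i+k})\ \ 0^{c-1}.$$

For the first filling, append the otherwise unused token $1$, so that every walk ends at $\omega=0^{c-1}1$. For the second filling, every walk already ends at $\omega=10^{c-1}$. By (5), each $T_i$ has length at most $2c-g=L$. By (a) and (5), the word $x[\alpha_i,\beta_{i+k})$ has no run of $c-1$ zeros.

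Let $U$ be the set of nodes on these walks. Order it as follows:

1. the node $0^c$;
2. the nodes whose last $c-1$ tokens form an overlap, in the order of that overlap, with ties broken arbitrarily;
3. the nodes $y0^{c-1}$ with $y\neq0$;
4. the node $\omega$, if it is not yet listed.

By Lemma 10, every $T_i$ is increasing. Let $D_\pi$ be the graph given by Lemma 9.

*Short traces cover every edge.* Write an edge of $D_\pi$ as $yzy'$, with $|z|=c-1$. If $z\ne0^{c-1}$, then $yz$ is a factor of some $x^{(i)}$ and $zy'$ is a factor of some $x^{(j)}$. If $z$ is always preceded by $0$, the edge lies on $T_j$. Otherwise $z$ is always followed by $0$, and the edge lies on $T_i$.

If $z=0^{c-1}$, the order forces the edge to leave $0^c$ or to enter $\omega$. It is then the first or last edge of some $T_i$, or the one-edge trace $0^c\to\omega$. Hence $L_{\rm cover}\le L$.

*There is a long trace.* Consider the word $0^c\,x[\alpha_1,\beta_p)\,0^{c-1}$. Each of its factors of length $c+1$ meets at most $k+1$ blocks, and so is a factor of some $x^{(i)}$. The last $c$ tokens of this factor are not all zero, so it is an edge of $T_i$. The word is therefore a trace, after appending $1$ in the first filling.

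In the first filling, its length is at least $(V-2)^r-q+c\ge(V-2)^r$. In the second, its length is at least $p\ge W^k\ge V^{r-5c/(g+1)}$. ∎

### A.4 training length $2c+1$ needs no filler

**Lemma 11.** *Let $h\ge1$ and $m=c-3(h-1)\ge1$. Suppose a word $x$ of length at least $c$ contains neither $0^h$ nor $1^h$, and its factors of length $m$ are distinct. Then some $D_\pi$ with $S=N=1$ has $L_{\rm cover}\le2c+1$ and $L_{\max}>|x|$.*

*Proof.* For each factor $w$ of $x$ of length $c$, call the length-$c$ factors of $0^cw$ *left nodes*, and those of $w1^c$ *right nodes*. Let $U$ be the set of all these nodes.

Call a node *early* if it begins with $0^h$, *late* if it ends with $1^h$, and *middle* otherwise. No right node is early and no left node is late, so the three types are disjoint. A middle node has at most $h-1$ padding tokens. Its central $c-2h+2\ge m$ tokens therefore form a factor of $x$ with a unique location.

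List the early nodes by decreasing number of leading zeros, then the middle nodes by that location, then the late nodes by increasing number of trailing ones. For every factor $w$ of $x$ with $|w|\ge c$, the walk $0^cw1^c$ is increasing once its loops at $0^c$ and $1^c$ are removed. Apply Lemma 9. Taking $w=x$ gives a trace of length at least $|x|+c-2(h-1)>|x|$.

Let $u\to v$ be an edge of $D_\pi$. A left node can be reached from $0^c$ in at most $c$ steps, and a right node reaches $1^c$ in at most $c$ steps. So if $u$ is left and $v$ is right, the edge lies on a trace of length at most $2c+1$.

Suppose $u$ is not left. Then $u$ is not a factor of $x$, and $u=w'1^i$ with $i\ge1$, where $w'$ is a suffix of a length-$c$ factor $w$ of $x$. If $v$ ends in $1$, the edge lies on the trace obtained from $0^cw1^c$, which has length at most $2c$.

If $v$ does not end in $1$, then $v$ is not late. Since $u$ is not early and precedes $v$, both nodes are middle. Hence $1\le i\le h-1$, and $v=0^jw''$ with $0\le j\le h-1$ and $w''$ a factor of $x$. Inside the edge, $w'$ and $w''$ share $c-1-i-j\ge c-2h+1\ge m$ positions, where we used $h\ge2$. Factors of length $m$ have unique locations in $x$, so the whole edge is a factor of $x$. This contradicts the fact that $u$ is not.

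The case where $v$ is not right is symmetric. ∎

**Proof of the lower bounds in (3).** For $(V-2)^c$, apply Lemma 11 with $h=1$ to a De Bruijn word of order $c$ over $\{2,\dots,V-1\}$.

For the second bound we use a random repeat-free word (compare Elishco et al., 2021). Let $h$ be least with $V^h\ge32c^2$, and put $m=c-3(h-1)$. Then

$$\frac{V^m}{16c^2}>\frac{V^c}{2^{19}c^8}.$$

We may assume that the right side exceeds $c$. Hence $m\ge1$, $h\le c$, and $\nu:=\lfloor V^m/(16c^2)\rfloor\ge c$.

Choose $x$ uniformly among words of length $\nu$. There are two kinds of bad event. Two given intervals of length $m$ may spell the same word, which has probability $V^{-m}$ even if they overlap. A given interval of length $h$ may spell $0^h$ or $1^h$, which has probability $2V^{-h}$.

The events involving any one position have total probability at most $m\nu V^{-m}+2hV^{-h}\le1/(8c)$. Each event involves at most $2c$ positions. By the local lemma, some $x$ avoids every bad event. Lemma 11 then gives $L_{\max}\ge\nu+1>V^c/(2^{19}c^8)$. ∎

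This completes the proof of Theorem 2, and hence of Theorem 1.

### A.5 proofs of the corollaries and the proposition

**Proof of Corollary 3.** For $k\ge1$, the $k$th term of (1) is positive exactly when $c-(k+1)g\ge3$. This condition is weakest at $k=1$, where it reads $2L-3c\ge3$. So $r=0$ exactly when $L\le3c/2+1$.

In that range $c/4\le\ell\le c$, and (2) gives $\Lambda_K\le4c^2(e^2Kc^2)^{24}$. Outside it, $r\ge1$ and $\Lambda_K\ge V-2$. For $g=0$, the quantity $kc/(2k+1)$ increases to $c/2$ without reaching it, so $r(c,2c)=\lceil c/2\rceil-1$. The final statement follows from Theorem 1 and (3). ∎

**Proof of Corollary 4.** For $\lambda>2$, use (3). For $\lambda<2$, we have $g=\Theta(c)$, so (2) gives $\log_V\Lambda_K=r+O(\log(Kc))$. Only boundedly many terms of (1) are positive, and therefore

$$\frac rc\ \longrightarrow\ \max_{k\ge0}\frac{k\,\big(1-(k+1)(2-\lambda)\big)}{2k+1}.$$

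As functions of $\lambda$, these lines have increasing slopes $k(k+1)/(2k+1)$. Lines $k-1$ and $k$ cross at $\lambda=2-1/(2k^2)$, and the crossing points increase with $k$. This gives the stated formula.

If $K$ is fixed and $g\to\infty$, then (2) gives $\log_V\Lambda_K=r+o(c)$. If also $g=o(c)$, then $\liminf r/c\ge k/(2k+1)$ for every $k$. Since $r<c/2$, we obtain $r/c\to1/2$. ∎

**Proof of Proposition 5.** Let $\Sigma_s$ and $\Sigma_a$ be the disjoint sets of tokens that occur in start nodes and in answer nodes. By Lemma 7 with $g=0$, every edge begins with a token of $\Sigma_s$ or ends with a token of $\Sigma_a$.

Read a trace along one residue class of positions modulo $c$. After the first token outside $\Sigma_s$, every token lies in $\Sigma_a$. Hence at most $c$ positions of the whole trace carry tokens outside $\Sigma_s\cup\Sigma_a$, and at most $c^2$ nodes contain such a position. The remaining nodes are distinct words over at most $Kc$ tokens. So the trace has at most $c^2+(Kc)^c$ nodes. ∎
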